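# The Logical Expressiveness of Graph Neural Networks Relative to Constant-Depth Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

The first order node classifiers captured by aggregate-combine graph neural networks (AC-GNNs) are known to be those of graded modal logic. We extend this characterization from first order logic to non-uniform $\mathsf{AC}^0$, that is, to first order logic with arbitrary built-in relations. The extension holds for all sum-aggregation networks with real weights, piecewise polynomial activations and threshold output. It also holds for arbitrary combination functions, provided that on graphs of degree $\Delta$ the messages have $\Delta/(\log\Delta)^{\omega(1)}$ bits. This bound is sharp, since for every $c$ the extension fails with $O(\Delta/\log^c\Delta)$ bits. We then ask what happens outside graded modal logic, and prove a dichotomy: a piecewise polynomial AC-GNN either captures a graded modal logic formula, or the majority function reduces to it at infinitely many input lengths. With rational weights and truncated ReLU, every such network either captures a graded modal logic formula or is $\mathsf{TC}^0$-complete.

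## 1 Introduction

Graph neural networks (GNNs) classify the nodes of a graph by repeatedly exchanging information along its edges. Their ability to tell two nodes apart is described by the Weisfeiler-Lehman test (Morris et al., 2019; Xu et al., 2019). A finer question is which classifiers a single network can compute on all graphs. For *aggregate-combine GNNs* (AC-GNNs), Barceló et al. (2020) answered it relative to first order logic (FO): an FO classifier is captured by an AC-GNN exactly when it is expressible in *graded modal logic* (GML).

The strength of such a theorem depends on the class of classifiers to which it applies. It is known that FO can be replaced by monadic second order logic (MSO) (Ahvonen et al., 2024; Kuusisto & Lutz, 2026). The reason is that an AC-GNN sees only a tree of bounded height, and on such trees MSO is no stronger than FO (Elberfeld et al., 2016). In particular, both logics count the neighbors of a node only up to a constant.

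The natural next class is $\mathsf{AC}^0$, the classifiers computed by circuits of constant depth and polynomial size. It amounts to FO with access to an order, arithmetic, and any other built-in relations. It counts up to any polylogarithmic bound, so the earlier arguments do not apply. On the other side, Grohe (2024) placed standard GNNs in $\mathsf{TC}^0$, which adds majority gates to $\mathsf{AC}^0$. This raises two questions. Does GML still describe AC-GNNs inside $\mathsf{AC}^0$? And can a network go beyond GML without being as hard as majority? Our contributions are the following.

- We show that an $\mathsf{AC}^0$ classifier is captured by an AC-GNN if and only if it is expressible in GML, provided that any set of the at most $\Delta$ children of a tree node can be summarized in $\Delta/(\log\Delta)^{\omega(1)}$ bits (Theorem 4.3). Trivially, $\Delta$ bits always suffice. The condition holds for all FO classifiers, so the theorem of Barceló et al. is a special case. It also holds for all simple ReLU networks with real weights.

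- We show that the condition is sharp. A saving by any fixed power of $\log\Delta$ is not enough, already with three layers (Proposition 3.2). With two layers no condition is needed.

- We prove that a piecewise polynomial AC-GNN either captures a GML formula or is hard for majority (Theorem 5.2). With arbitrary combination functions and $O(\Delta^{1-\varepsilon})$-bit messages, the only further possibility is counting modulo a constant. This gives an exact characterization relative to $\mathsf{AC}^0[p]$ for every prime $p$ (Theorem 5.1).

All proofs are given in the Appendix.

## 2 Graph Neural Networks

Graphs are finite, simple and undirected, and each node has one of $\gamma$ fixed colors. The degree of a graph is its maximum degree. A *classifier* $\alpha$ assigns a value $\alpha(G,v)\in\{0,1\}$ to each node $v$ of each graph $G$, invariantly under isomorphism. For a rooted tree $T$, we write $\alpha(T)$ for the value at the root. Logarithms are binary.

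An AC-GNN with $L$ layers starts from the one-hot encoding $\boldsymbol x_v^{(0)}$ of the color of $v$ and computes

$$\boldsymbol x_v^{(i)}=\mathrm{COM}^{(i)}\Big(\boldsymbol x_v^{(i-1)},\ \mathrm{AGG}^{(i)}\big(\{\!\{\boldsymbol x_u^{(i-1)}\mid u\in\mathcal N(v)\}\!\}\big)\Big),\qquad i=1,\dots,L,$$

where $\mathcal N(v)$ is the set of neighbors of $v$. It *captures* $\alpha$ if $\mathrm{CLS}(\boldsymbol x_v^{(L)})=\alpha(G,v)$ for all $G$ and $v$. In general the functions AGG, COM and CLS are arbitrary. We single out two classes of networks.

An AC-GNN is *simple* if its layers have the form

$$\boldsymbol x_v^{(i)}=f\Big(\boldsymbol x_v^{(i-1)}\boldsymbol C^{(i)}+\sum_{u\in\mathcal N(v)}\boldsymbol x_u^{(i-1)}\boldsymbol A^{(i)}+\boldsymbol b^{(i)}\Big).$$

A simple AC-GNN is *piecewise polynomial* if CLS compares one coordinate with a constant and $\mathbb R$ can be partitioned into finitely many intervals on each of which $f$ is a polynomial. The weights are arbitrary reals and arithmetic is exact. Examples of such $f$ are ReLU, the step function, and the truncated ReLU $\min(1,\max(0,x))$.

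The second class allows arbitrary functions but limits the length of messages. Its layers have the form

$$\boldsymbol x_v^{(i)}=\mathrm{COM}^{(i)}\Big(\boldsymbol x_v^{(i-1)},\sum_{u\in\mathcal N(v)}\boldsymbol m^{(i)}_{u,v},\max_{u\in\mathcal N(v)}\boldsymbol m^{(i)}_{u,v}\Big),\qquad \boldsymbol m^{(i)}_{u,v}=\mathrm{MSG}^{(i)}\big(\boldsymbol x_u^{(i-1)},\boldsymbol x_v^{(i-1)}\big),\tag{1}$$

where the maximum is coordinatewise and equals $-\infty$ on the empty set. This is an AC-GNN, as AGG may be injective. It has *precision* $\rho$ if, on graphs of degree at most $\Delta$, every message coordinate has at most $\rho(\Delta)$ binary digits on either side of the point. The class includes mean aggregation and attention when they are computed as quotients of sums of rounded terms.

## 3 Connection between GNNs, Logic and Circuits

### 3.1 Logical node classifiers

GML formulas are built from color tests $\mathrm{Col}(x)$ using Boolean connectives and the quantifiers $\exists^{\ge N}y\,(E(x,y)\wedge\varphi(y))$. *GML with moduli in $Q$* can also state, for $q\in Q$, that the number of neighbors satisfying $\varphi$ has a given residue modulo $q$. Our starting point is the following result, whose original proof relies on Otto (2019).

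**Theorem 3.1 (Barceló et al., 2020).** *An FO classifier is captured by an AC-GNN if and only if it is expressible in GML. Every GML formula is captured by a simple AC-GNN with truncated ReLU, integer weights, and features in $\{0,1\}$.*

### 3.2 Circuit classifiers

A classifier is in $\mathsf{AC}^0$ if it is computed, from the adjacency matrix and the colors, by a non-uniform family of circuits of constant depth and polynomial size with NOT gates and unbounded fan-in AND and OR gates. Equivalently, it is defined by an FO formula with arbitrary built-in relations, independently of how the nodes are numbered (Immerman, 1987).

Write $|x|$ for the number of ones in a bit string $x$. The function $\mathrm{MOD}_p$ tests whether $p$ divides $|x|$, and $\mathrm{MAJ}_r$ tests whether $|x|>r/2$ for $x\in\{0,1\}^r$. Adding gates for these functions gives $\mathsf{AC}^0[p]$ and $\mathsf{TC}^0$, respectively. We use three classical facts.

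- **(F1)** For each $c$, the tests $|x|=t$ on $n$ bits with $t\le\log^c n$ have circuits of constant depth and polynomial size (Ajtai & Ben-Or, 1984; Fagin et al., 1985).
- **(F2)** An AND/OR/NOT circuit of depth $d$ and size $S$ has average sensitivity $O(\log S)^{d-1}$ (Boppana, 1997). Average sensitivity is the expected number of bits of a uniformly random input whose flip changes the output.
- **(F3)** For distinct primes $p,p'$ and each $d$, there is $\eta>0$ such that, for all large $r$, circuits of depth $d$ with $\mathrm{MOD}_p$ gates need size $2^{r^\eta}$ to compute $\mathrm{MAJ}_r$, or $\mathrm{MOD}_{p'}$ on $r$ bits (Razborov, 1987; Smolensky, 1987).

### 3.3 $\mathsf{AC}^0$ and AC-GNN classifiers

An AC-GNN does not know the size of its input graph. One might therefore expect that the counting power in (F1) is of no use, and that Theorem 3.1 extends to $\mathsf{AC}^0$ as it stands. It does not.

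**Proposition 3.2.** *For every integer $c\ge1$ there is an $\mathsf{AC}^0$ classifier on graphs with three colors that is captured by a three-layer AC-GNN of precision $O(\Delta/\log^c\Delta)$ but is not expressible in GML.*

The classifier demands that the neighbors of a node encode all subsets of $\{1,\dots,m\}$. This certifies locally that $m\le\log n$, so that (F1) applies. The proposition makes our two questions precise.

1. Under what condition does Theorem 3.1 extend to $\mathsf{AC}^0$?
2. Under such a condition, how hard are the AC-GNN classifiers outside GML?

## 4 The Expressive Power of AC-GNNs within $\mathsf{AC}^0$

The network of Proposition 3.2 retains a great deal of information about the neighbors of a node. We show that this is unavoidable, using a measure that depends only on the classifier.

Let $u$ be a node of a rooted tree $T$, and let $X,Y$ be sets of children of $u$, not necessarily disjoint. The tree $T[X\leftarrow Y]$ is obtained by attaching to $u$ a fresh copy of the subtree rooted at each node of $Y$, and deleting the subtrees rooted at the nodes of $X$.

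**Definition 4.1.** *A classifier $\alpha$ has $b$-bit summaries if the following holds for every $\Delta\ge2$, every rooted tree $T$ of degree at most $\Delta$, and every node $u$ of $T$. There is a function on the sets of children of $u$, with at most $2^{b(\Delta)}$ values, such that $\alpha(T[X\leftarrow Y])=\alpha(T)$ whenever $X$ and $Y$ have the same value. We call this value their summary.*

Every classifier has $\Delta$-bit summaries, because a set can be its own summary. In the cases of interest far fewer bits suffice.

**Proposition 4.2.**

*(a) Every FO or MSO classifier has $O(1)$-bit summaries.*

*(b) A classifier captured by an AC-GNN of precision $\rho$ has $O(\rho(\Delta)+\log\Delta)$-bit summaries.*

*(c) A classifier captured by a piecewise polynomial AC-GNN has $O(\log\Delta)$-bit summaries.*

We can now state the main theorem.

**Theorem 4.3.** *Let $\alpha$ be an $\mathsf{AC}^0$ classifier with $b$-bit summaries, where $b(\Delta)=o(\Delta/\log^c\Delta)$ for every $c$. Then $\alpha$ is captured by an AC-GNN if and only if it is expressible in GML. Moreover, every $\mathsf{AC}^0$ classifier captured by an AC-GNN with at most two layers is expressible in GML, with no assumption on summaries.*

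By Proposition 4.2(a), this contains the characterization in Theorem 3.1. It also yields the MSO version, because the proof uses the circuits only on forests of bounded height, where MSO coincides with FO. By Propositions 3.2 and 4.2(b), "every $c$" cannot be replaced by any fixed $c$, and two layers cannot be replaced by three.

The idea of the proof is as follows. If $\alpha$ is not in GML, then for arbitrarily large $k$ there is a tree whose class changes when $k$ copies of some subtree become $k+1$. This alone is compatible with $\mathsf{AC}^0$, since the tree may be exponentially larger than $k$. We therefore take a minimal such tree. Short summaries then force each node to have few distinct subtrees, and the circuits force each subtree to occur only polylogarithmically often. No node can then reach the degree of the tree, which is absurd.

**Corollary 4.4.** *An $\mathsf{AC}^0$ classifier is captured by a piecewise polynomial AC-GNN if and only if it is expressible in GML. The same holds for AC-GNNs of any precision $\rho\ge1$ with $\rho(\Delta)=o(\Delta/\log^c\Delta)$ for every $c$.*

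## 5 AC-GNNs beyond Graded Modal Logic

### 5.1 Modular counting or majority

We turn to the second question. A *query* to $\alpha$ is the value of $\alpha$ at a fixed node of a graph whose colors are fixed and whose adjacency bits are constants or input bits. A *reduction of size $s$* from $\mathrm{MAJ}_r$ to $\alpha$ expresses $\mathrm{MAJ}_r$ as an OR of ANDs of queries and negated queries, at most $s$ in total, each on at most $s$ nodes. We call $\alpha$ *majority-hard* if, for some $K$, reductions of size $r^K$ exist for infinitely many $r$.

**Theorem 5.1.** *Let $\alpha$ be captured by an AC-GNN. Assume that the network has at most two layers, or that $\alpha$ has $O(\Delta^{1-\varepsilon})$-bit summaries for some $\varepsilon>0$.*

*(a) The classifier $\alpha$ is expressible in GML with moduli in $\{1,2,3,\dots\}$, or it is majority-hard.*

*(b) For each prime $p$, it is in $\mathsf{AC}^0[p]$ if and only if it is expressible in GML with moduli in $\{1,p,p^2,\dots\}$. This remains true if the circuits may have size $2^{n^{o(1)}}$.*

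The additional difficulty is that different subtrees may be counted with different periods, whose least common multiple is too large for the minimality argument. We overcome it by replacing periods with linear recurrences. All periods up to $s$ are covered by one recurrence of order $O(s^2)$.

### 5.2 Simple AC-GNNs

For piecewise polynomial networks, modular counting disappears from the first alternative.

**Theorem 5.2.** *A classifier captured by a piecewise polynomial AC-GNN is either expressible in GML or majority-hard, and not both. If the weights are rational and $f$ is the truncated ReLU, then in the second case reductions of polynomial size exist for all $r$, and the classifier is $\mathsf{TC}^0$-complete under $\mathsf{AC}^0$ Turing reductions.*

By (F3), a simple ReLU network therefore captures a GML formula as soon as its classifier has constant-depth circuits of size $2^{n^{o(1)}}$, even with $\mathrm{MOD}_p$ gates for a prime $p$.

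## 6 Final Remarks

The closest earlier results are Theorem 3.1 and its MSO version. GML is also known to describe networks with bounded aggregation (Cuenca Grau et al., 2026) or saturating floating-point arithmetic (Ahvonen et al., 2024). Those models count only up to a constant, whereas ours can compare unbounded counts even at precision one. Benedikt et al. (2024) characterize rational truncated-ReLU networks by a logic with Presburger quantifiers, and the last part of Theorem 5.2 uses their observation that these networks have finitely many feature values. With global readouts, the analogous characterization fails already for FO (Hauke & Wałęga, 2026; Funk & Kojelis, 2026).

Several ideas in our proofs have earlier sources.

- Proposition 3.2 adapts the counterexample to the Crane Beach conjecture (Barrington et al., 2005), with isolated nodes in the role of neutral letters.
- The exchange of two subsets with equal sums comes from Eisenbrand & Shmonin (2006).
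- Khalife & Basu (2023) used the scarcity of feature values of piecewise polynomial GNNs to limit their distinguishing power.
- The contrast between periodicity and majority is familiar for symmetric Boolean functions (Fagin et al., 1985; Lu, 2001). Reading a count off shifted queries also appears in Harwath & Schweikardt (2016).

Two questions remain open. We do not know whether Corollary 4.4 holds for sigmoid networks, or networks mixing sum and mean, when their arithmetic is exact. We also do not know whether, for ordinary ReLU, the reductions in Theorem 5.2 exist for all $r$.

# Appendix

## A Proof of Proposition 3.2

Let $\ell(w)$ be the integer part of the square root of the number of Red neighbors of $w$, and put
$$\mathrm{code}(u)=\{\ell(w)\mid w\text{ is a Blue neighbor of }u\}.$$
Write $[m]=\{1,\dots,m\}$. The classifier accepts $v$ if $m=\ell(v)\ge1$ and, for every $S\subseteq[m]$, exactly $m^{c+1}$ Green neighbors $u$ of $v$ satisfy $\mathrm{code}(u)\cap[m]=S$.

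*It is in $\mathsf{AC}^0$.* An accepted node has at least $2^m$ neighbors, so $m\le\log n$. There are at most $2n$ pairs $(m,S)$ with such an $m$. By (F1), the conditions $\ell(w)=a$ for $a\le\log n$ are in $\mathsf{AC}^0$, and hence so are the conditions $\mathrm{code}(u)\cap[m]=S$. A second use of (F1) checks the count $m^{c+1}$. It remains to take an OR over $m$ of an AND over $S$.

*It is captured by a network of the form (1).* Nodes keep what they have computed in earlier layers. The first layer counts the neighbors of each color, using messages in $\{0,1\}$.

In the second layer, a Blue node $w$ sends $(\deg(u)+1)^{\ell(w)}$ to its neighbor $u$, and other nodes send $0$. The nonzero digits of the sum in base $\deg(u)+1$ give $\mathrm{code}(u)$. These messages have $O(\sqrt\Delta\log\Delta)$ bits.

In the third layer, let the receiver $v$ have $N$ Green neighbors and put $m=\ell(v)$. Unless $m\ge1$ and $N=2^m m^{c+1}$, all messages to $v$ are $0$ and $v$ is rejected. Otherwise number the subsets of $[m]$ from $0$ to $2^m-1$. A Green neighbor $u$ sends $(N+1)^e$, where $e$ is the number of $\mathrm{code}(u)\cap[m]$, and other neighbors send $0$. The digits of the sum in base $N+1$ are the required counts. As $\log N=\Theta(m)$ and $N\le\Delta$, these messages have $O(m2^m)=O(N/\log^cN)=O(\Delta/\log^c\Delta)$ bits.

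*It is not in GML.* Take a Green root with $m^2$ Red leaves. For each $S\subseteq[m]$, give it $m^{c+1}$ Green children, each of which has, for every $a\in S$, one Blue child with $a^2$ Red leaves. The root is accepted. After one of its Red leaves is deleted it is rejected, because $\ell$ drops to $m-1$. By induction on formulas, a GML formula with all thresholds below $m^2$ has the same value in both trees at every remaining node. Since $m$ is arbitrary, no GML formula defines the classifier. ∎

## B Proof of Proposition 4.2

*Part (a).* Let the formula have quantifier rank $s$. For nonempty $X$, take as summary the rank-$s$ MSO theory of the forest of subtrees rooted at $X$, with a unary predicate for $X$. The empty set gets its own summary. The number of summaries depends only on $s$ and $\gamma$.

The tree $T$ arises from this forest and the rest of $T$ by joining $u$ to every node in the predicate. If $X$ and $Y$ have equal summaries, Duplicator wins the $s$-round MSO game on the two forests. Playing the identity on the rest of the tree extends this to a win on $T$ and $T[X\leftarrow Y]$ with their roots distinguished.

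*Parts (b) and (c).* Both kinds of networks have the form (1). For a simple network, the message is the sender's feature and the maximum is ignored. Let the summary of $X$ list, for every layer, the sum and the maximum of the messages sent from $X$ to $u$ in $T$.

Suppose $X$ and $Y$ have equal summaries. Let $\pi$ map each fresh node of $T[X\leftarrow Y]$ to its original in $T$, and every other node to itself. We show by induction on the layer that $w$ and $\pi(w)$ have the same feature. For $w\ne u$, the map $\pi$ is a bijection from $\mathcal N(w)$ to $\mathcal N(\pi(w))$, so both nodes receive the same messages. At $u$, the messages from $X$ are replaced by those from $Y$, which changes neither the sum nor the maximum. In particular, the class of the root is unchanged.

It remains to count summaries. Each has a bounded number of coordinates, and a coordinate of a maximum takes at most $\Delta+1$ values. In case (b), a coordinate of a sum is a multiple of $2^{-\rho(\Delta)}$ of absolute value at most $\Delta2^{\rho(\Delta)}$, which gives the bound.

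In case (c), let $a_1,\dots,a_e$ list the weights, the biases and the coefficients of the pieces of $f$. Let $V_t$ be the set of numbers $P(a_1,\dots,a_e)$, where $P$ is an integer polynomial of degree at most $t$ whose coefficients have absolute values summing to at most $\Delta^t$. Then $0$, $1$ and all $a_i$ lie in $V_1$. A product of two elements of $V_t$ lies in $V_{2t}$, and a sum of at most $\Delta$ of them lies in $V_{t+1}$. Whichever pieces of $f$ are used, all coordinates of features and of their partial sums therefore lie in $V_t$, for a $t$ depending only on the network. Finally, $|V_t|\le(2\Delta^t+1)^{(t+1)^e}=\Delta^{O(1)}$. ∎

## C Proof of Theorem 4.3

From now on, $\alpha$ is captured by an AC-GNN with $L\ge1$ layers.

Let $U(v)$ be the tree of non-backtracking walks of length at most $L$ from $v$ in $G$, each colored like its last node. By induction on $i$, a walk of length at most $L-i$ has the same feature at layer $i$ as its last node. Hence $\alpha(G,v)=\alpha(U(v))$. In particular, $\alpha$ ignores other connected components, and $\alpha(T)$ ignores nodes of depth greater than $L$.

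**Definition C.1.** *A context $C$ is a rooted tree with one marked node. For a rooted tree $\tau$, let $C[j\tau]$ be obtained by attaching $j$ copies of $\tau$ below the marked node. The profile of $(C,\tau)$ is the sequence*
$$g_{C,\tau}(j)=\alpha(C[j\tau]),\qquad j\ge0.$$
*We write $\Delta(C,\tau)$ for the maximum of $2$ and the degree of $C[1\tau]$. A side branch at a node $u$ of $C$ is a subtree rooted at a child of $u$ that does not contain the marked node.*

The first lemma reduces definability to a property of profiles.

**Lemma C.2.** *Let $Q$ be a set of positive integers that contains $1$ and is closed under products. Suppose that for each $\tau$ there are $k_\tau$ and $q_\tau\in Q$ such that $g_{C,\tau}(j+q_\tau)=g_{C,\tau}(j)$ for all $C$ and all $j\ge k_\tau$. Then $\alpha$ is expressible in GML with moduli in $Q$.*

*Proof.* Write $j\approx_{k,q}j'$ if $j=j'$, or if both are at least $k$ and congruent modulo $q$. This relation has finitely many classes and is compatible with addition.

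The $(k,q,0)$-type of a rooted tree is its root color. Its $(k,q,h+1)$-type consists of the root color and, for each $(k,q,h)$-type, the $\approx_{k,q}$-class of the number of child subtrees of that type. For fixed $k,q,h$ there are finitely many types. Increasing $k$ and replacing $q$ by a multiple refines them.

Call two trees *interchangeable* if replacing one by the other as the subtree at any node of any rooted tree, the root included, preserves $\alpha$. We claim that for each $h$ there are $k$ and $q\in Q$ such that trees of height at most $h$ with equal $(k,q,h)$-types are interchangeable.

For $h=0$ take $k=q=1$. Given $k,q$ for $h$, choose a representative $\tau$ of each type realized by trees of height at most $h$. Let $k'$ be the maximum of $k$ and their $k_\tau$, and let $q'$ be the product of $q$ and their $q_\tau$. Take two trees of height at most $h+1$ with equal $(k',q',h+1)$-types, and replace each child subtree by its representative. The multiplicities of each representative in the two trees are now $\approx_{k',q'}$-equivalent. By hypothesis they can be made equal, one representative at a time, without changing $\alpha$ in any surrounding tree. This proves the claim.

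Fix $k,q$ for $h=L$, so that $\alpha(G,v)$ is determined by the $(k,q,L)$-type of $U(v)$. Let $\nu_0(v)$ be the color of $v$. Let $\nu_{h+1}(v)$ consist of $\nu_h(v)$ and, for each possible value of $\nu_h$, the $\approx_{k+1,q}$-class of the number of neighbors with that value. Each $\nu_h$ has finitely many values, and each value is definable in GML with modulus $q$. It suffices to show that $\nu_L(v)$ determines the type of $U(v)$.

For adjacent $u,v$, let $U_h(u,v)$ be the tree of non-backtracking walks of length at most $h$ from $v$ whose first step avoids $u$. We show that its $(k,q,h)$-type is determined by $\nu_h(u)$ and $\nu_h(v)$. This is clear for $h=0$. The child subtrees of $U_{h+1}(u,v)$ are the trees $U_h(v,w)$ for $w\in\mathcal N(v)\setminus\{u\}$, whose types are determined by $\nu_h(v)$ and $\nu_h(w)$. The value $\nu_{h+1}(v)$ counts the neighbors with each value of $\nu_h$ up to $\approx_{k+1,q}$, and $\nu_h(u)$ tells us from which count to subtract one. The resulting counts are known up to $\approx_{k,q}$, which completes the induction. The same argument without the subtraction applies to $U(v)$. ∎

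**Lemma C.3.** *For $j\ge0$, the function $x\mapsto g_{C,\tau}(j+|x|)$ on $\{0,1\}^r$ is a query to $\alpha$ on at most $(j+r+1)\,\Delta(C,\tau)^{L+1}$ nodes.*

*Proof.* A rooted tree of height at most $L$ and degree at most $\Delta$, with $\Delta\ge2$, has at most $\Delta^{L+1}$ nodes. If the marked node has depth at least $L$, the profile is constant and we use $C$ cut at depth $L$. Otherwise cut $C$ and $\tau$ so that $C[1\tau]$ has height at most $L$, which preserves the profile. Take $C[j\tau]$ and $r$ further copies of $\tau$, and join the root of the $i$-th further copy to the marked node exactly when $x_i=1$. ∎

**Lemma C.4.** *If $\alpha$ is in $\mathsf{AC}^0$, there is a function $\theta(\Delta)=c\log^c\Delta$ such that $g_{C,\tau}(j)\ne g_{C,\tau}(j+1)$ implies $j<\theta(\Delta(C,\tau))$.*

*Proof.* Put $\Delta=\Delta(C,\tau)$ and consider $x\mapsto g_{C,\tau}(|x|)$ on $2j+1$ bits. The inputs with $j$ ones form a fraction $\Omega(1/\sqrt{j+1})$ of all inputs, and each has at least $j+1$ sensitive bits. Lemma C.3 and (F2) give
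$$\sqrt{j+1}=O\Big(\log^{d-1}\big((2j+2)\Delta^{L+1}\big)\Big)$$
for a constant $d$. If $j\ge\Delta$, this bounds $j$ by a constant. If $j<\Delta$, it bounds $j$ by a polynomial in $\log\Delta$. ∎

To choose minimal trees, we use the prime encoding of Matula (1968), a variant of which appears in Barceló et al. (2020, Appendix E). Number the colors, and let $p_i$ be the $i$-th odd prime. A tree with root color $a$ and child subtrees $\sigma_1,\dots,\sigma_t$ has *weight*
$$W=2^a\,p_{W(\sigma_1)}\cdots p_{W(\sigma_t)}.$$
By unique factorization, non-isomorphic trees have different weights. Deleting a subtree, or replacing it by a lighter one, makes the whole tree lighter.

Fix $\tau$ and an integer polynomial $\Phi(Z)=\sum_{i=0}^D\phi_iZ^i$ with $\Phi(1)=0$. A context $C$ is a *witness* for $\Phi$ if
$$\langle\Phi,C\rangle:=\sum_{i=0}^D\phi_i\,g_{C,\tau}(i)\ne0.$$
The profile of a witness is not constant, so its marked node has depth less than $L$. A witness of least weight therefore has height at most $L$. The next lemma is the only place where summaries are used.

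**Lemma C.5.** *Let $\Phi$ have $N$ nonzero coefficients, and let $C$ be a lightest witness for $\Phi$. Suppose that $\Delta=\Delta(C,\tau)$ exceeds the degree of $\tau$ by more than $2$, and that no node of $C$ has more than $M$ mutually isomorphic side branches.*

*(i) If $\alpha$ has $b$-bit summaries, then $\Delta\le2+MN\,b(\Delta+D)$.*

*(ii) If $L\le2$, then $\Delta\le2+\gamma(M+1)^{\gamma+1}$.*

*Proof.* The degree $\Delta$ is attained in $C[1\tau]$ at a node $u$ of $C$. All but at most two neighbors of $u$ are roots of side branches. So $\Delta\le2+Mt$, where $t$ is the number of isomorphism classes of side branches at $u$.

(i) Choose $t$ children of $u$ representing these classes. For each subset $X$ of them, record its summaries in the $N$ trees $C[i\tau]$ with $\phi_i\ne0$. These trees have degree at most $\Delta+D$, so there are at most $2^{Nb(\Delta+D)}$ records.

Suppose $t>Nb(\Delta+D)$. Then two distinct subsets $X,Y$ have the same record. They contribute different products of primes to the weight of the subtree at $u$, and we name them so that $Y$ contributes the smaller one. The context $C'=C[X\leftarrow Y]$ is lighter than $C$, and $\alpha(C'[i\tau])=\alpha(C[i\tau])$ whenever $\phi_i\ne0$. Thus $C'$ is a lighter witness, a contradiction.

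(ii) Side branches have height at most $1$. Each is determined by its root color and its number of children of each color, which is at most $M$. Hence $t\le\gamma(M+1)^\gamma$. ∎

To bound $M$, we vary one multiplicity at a time.

**Observation C.6.** *Let $C$ have exactly $m\ge1$ side branches isomorphic to $\sigma$ at $u$, and let $C_j$ be obtained by changing their number to $j$. For each $i$, the sequence $j\mapsto\alpha(C_j[i\tau])$ is the profile of $(C',\sigma)$, where $C'$ is $C_0[i\tau]$ with $u$ as its marked node. Moreover, $\Delta(C',\sigma)\le\Delta(C,\tau)+i$.*

*Proof of Theorem 4.3.* Every GML formula is captured by Theorem 3.1. Conversely, suppose that $\alpha$ is captured but is not expressible in GML. By Lemma C.2 with $Q=\{1\}$, there is a tree $\tau$ for which $\Phi=Z^{k+1}-Z^k$ has a witness for infinitely many $k$.

For such a $k$, let $C$ be a lightest witness and put $\Delta=\Delta(C,\tau)$. Lemma C.4 gives $k<\theta(\Delta)$. So $\Delta$ tends to infinity with $k$, and $D=k+1\le\Delta$ when $k$ is large.

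Let $u,\sigma,m$ be as in Observation C.6. The context $C_{m-1}$ is lighter than $C=C_m$, so it is not a witness. Hence $\alpha(C_{m-1}[i\tau])\ne\alpha(C_m[i\tau])$ for some $i\in\{k,k+1\}$. Observation C.6 and Lemma C.4 give $m-1<\theta(2\Delta)$.

We may thus apply Lemma C.5 with $N=2$ and $M=\theta(2\Delta)+1$, which is polylogarithmic in $\Delta$. Under the hypothesis on $b$, the bound in (i) is $o(\Delta)$. If $L\le2$, the bound in (ii) is $o(\Delta)$. Either is a contradiction for large $k$. ∎

Corollary 4.4 follows from this theorem, Proposition 4.2, and the construction in Theorem 3.1.

## D Proof of Theorem 5.1

We first show that a profile without short periods can count.

**Lemma D.1.** *Let $g=g_{C,\tau}$ and $B\ge r$. Suppose that for each $d\in\{1,\dots,r\}$ there is $t\in[r,B]$ with $g(t)\ne g(t+d)$. Then $\mathrm{MAJ}_r$ has a reduction to $\alpha$ of size $(r+1)(B+1)\,\Delta(C,\tau)^{L+1}$.*

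*Proof.* The vectors $(g(a+j))_{j=0}^B$, for $a=0,\dots,r$, are pairwise distinct. Indeed, for $a<a'$ take the $t$ belonging to $d=a'-a$, and compare position $j=t-a$. Therefore $|x|=a$ holds exactly when $g(j+|x|)=g(j+a)$ for all $j\le B$. By Lemma C.3, this is an AND of queries and negated queries. Take the OR over $a>r/2$. ∎

Call a sequence $g$ *$s$-regular* if there is $d\in\{1,\dots,s\}$ with $g(t+d)=g(t)$ for all $t\ge s$. This property persists when $s$ increases.

**Lemma D.2.** *If $\alpha$ is not majority-hard, then for every $\delta>0$ there is $s_0$ such that every profile $g_{C,\tau}$ is $\max(s_0,\lceil\Delta(C,\tau)^\delta\rceil)$-regular.*

*Proof.* By Lemma D.1 with $B=3r$, there is $s_0$ with the following property. Whenever $r\ge s_0$ and $\Delta(C,\tau)\le r^{1/\delta}$, the profile $g=g_{C,\tau}$ admits $d_r\in\{1,\dots,r\}$ such that $g(t)=g(t+d_r)$ for all $t\in[r,3r]$. Otherwise there would be reductions of polynomial size for infinitely many $r$.

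Put $s=\max(s_0,\lceil\Delta(C,\tau)^\delta\rceil)$ and $d=d_s$. We prove $g(t)=g(t+d)$ for $t\ge s$ by induction on $t$. It holds for $t\le3s$. For $t>3s$, put $r=\lfloor t/2\rfloor\ge s$. Both $t-d_r$ and $t-d_r+d$ lie in $[r,3r]$. Using the induction hypothesis in the middle step,
$$g(t)=g(t-d_r)=g(t-d_r+d)=g(t+d).\qquad∎$$

The main step removes the dependence on the context.

**Lemma D.3.** *Under the assumptions of Theorem 5.1, suppose that $\alpha$ is not majority-hard. Then for each $\tau$ there are only finitely many distinct profiles $g_{C,\tau}$, and each is eventually periodic.*

*Proof.* Choose $0<\delta\le1/(3(\gamma+1))$. In the case of the assumption on summaries, also require $\delta\le\varepsilon/5$. Take $s_0$ from Lemma D.2, which already gives eventual periodicity. Define
$$\Phi_s(Z)=Z^s\prod_{d=1}^s(Z^d-1),$$
a monic polynomial of degree $D_s\le2s^2$. Say that $\sum_i\phi_iZ^i$ *annihilates* $g$ if $\sum_i\phi_i\,g(j+i)=0$ for all $j\ge0$. Every $s$-regular sequence is annihilated by some $Z^s(Z^d-1)$ with $d\le s$, and hence by its multiple $\Phi_s$.

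Fix $\tau$. We claim that some $\Phi_s$ has no witness. Suppose otherwise, take $s\ge s_0$ large, let $C$ be a lightest witness for $\Phi_s$, and put $\Delta=\Delta(C,\tau)$. The profile $g_{C,\tau}$ is not $s$-regular, so $s<\Delta^\delta$ by Lemma D.2. Thus $\Delta$ tends to infinity with $s$, and $D_s\le2\Delta^{2\delta}\le\Delta$.

Put $S=\lceil(2\Delta)^\delta\rceil\ge s_0$. Let $u,\sigma,m$ be as in Observation C.6, and consider
$$h(j)=\langle\Phi_s,C_j\rangle .$$
By that observation and Lemma D.2, $h$ is a linear combination of $S$-regular sequences. So $\Phi_S$ annihilates $h$. By minimality, $h(j)=0$ for all $j<m$, whereas $h(m)\ne0$. If $m\ge D_S$, the recurrence would express $h(m)$ as a linear combination of earlier values, forcing $h(m)=0$. Hence $m<D_S=O(\Delta^{2\delta})$.

Lemma C.5 now applies with $M=O(\Delta^{2\delta})$ and $N\le D_s+1=O(\Delta^{2\delta})$. Part (i) gives $\Delta=O(\Delta^{4\delta+1-\varepsilon})$, and part (ii) gives $\Delta=O(\Delta^{2\delta(\gamma+1)})$. In the applicable case the exponent is less than $1$, a contradiction for large $s$. This proves the claim.

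Let $\Phi_s$ have no witness. For all $C$ and $j$, the tree $C[j\tau]$ with the same marked node is a context, and its profile is $g_{C,\tau}$ shifted by $j$. Hence $\Phi_s$ annihilates every $g_{C,\tau}$. Each of these profiles is determined by its first $D_s$ values, so there are at most $2^{D_s}$ of them. ∎

*Proof of Theorem 5.1.* (a) Suppose $\alpha$ is not majority-hard. By Lemma D.3, the profiles for each $\tau$ have a common period from a common point on. Apply Lemma C.2 with $Q$ the set of all positive integers.

(b) Suppose $\alpha$ has constant-depth circuits of size $2^{n^{o(1)}}$ with $\mathrm{MOD}_p$ gates. By (F3) it is not majority-hard, so Lemma D.3 applies. Let $g$ be a profile with least eventual period $q$, periodic from $k$ on. The vector $(g(k+a+i))_{i=0}^{q-1}$ determines $a$ modulo $q$, since equal vectors for $a<a'$ make $a'-a$ an eventual period. By Lemma C.3, for $x\in\{0,1\}^r$ the residue of $|x|$ modulo $q$ is thus determined by $q$ queries on $O(r)$ nodes. By (F3), $q$ has no prime factor other than $p$. Now apply Lemma C.2 with $Q=\{1,p,p^2,\dots\}$.

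Conversely, by Lucas' theorem the $i$-th digit of $|x|$ in base $p$ is $\binom{|x|}{p^i}$ modulo $p$. For fixed $i$ this is a sum modulo $p$ of polynomially many ANDs. So each quantifier of the logic, and hence each formula, can be evaluated in $\mathsf{AC}^0[p]$. ∎

## E Proof of Theorem 5.2

*The dichotomy.* Fix $C$ and $\tau$. In $C[j\tau]$, all copies of a node of $\tau$ have equal features, by symmetry. We claim that each feature coordinate of each node of $C$ or $\tau$ agrees, for all large $j$, with a polynomial in $j$.

This follows by induction on the layer. The sum over the neighbors of a node is eventually polynomial, with the copies of $\tau$ contributing $j$ times one feature at the marked node. A polynomial in $j$ eventually stays within one interval of $f$, so applying $f$ again gives a polynomial for large $j$.

As CLS is a threshold, every profile is therefore eventually constant. If $\alpha$ is not majority-hard, Proposition 4.2(c) and Lemma D.3 leave finitely many profiles for each $\tau$. Lemma C.2 with $Q=\{1\}$ then gives a GML formula. The alternatives exclude each other by (F3), since GML classifiers are in $\mathsf{AC}^0$.

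*Rational weights and truncated ReLU.* Let $R$ be a common denominator of the weights and biases. Feature coordinates at layer $i$ are multiples of $R^{-i}$ in $[0,1]$, so there are finitely many possible features. Each layer is evaluated by comparing fixed linear combinations of neighbor counts with constants. Hence $\alpha\in\mathsf{TC}^0$.

Suppose $\alpha$ is not in GML. By Lemma C.2, there is $\tau$ such that $Z^{k+1}-Z^k$ has a witness for infinitely many $k\ge1$. Let $C^k$ be a lightest one. The roots of two non-isomorphic side branches at a node of $C^k$ cannot have equal features at all layers in both $C^k[k\tau]$ and $C^k[(k+1)\tau]$. Otherwise, by the exchange argument of Appendix B, replacing the heavier branch by a copy of the lighter would give a lighter witness. So the number of isomorphism classes of side branches at each node is bounded independently of $k$.

Recursively keep one side branch from each class, and record its multiplicity. This describes $C^k$ by a context of bounded size, its *shape*, and a vector $\boldsymbol z$ of positive integers. Fix a shape that occurs for infinitely many $k$. For any positive vector $\boldsymbol z$, let $g_{\boldsymbol z}$ be the profile of the context obtained by expanding this shape with multiplicities $\boldsymbol z$.

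All copies of a node of the shape or of $\tau$ have equal features, so there are finitely many possible assignments of features to these nodes. For a fixed assignment, every neighbor sum is an affine function of $(j,\boldsymbol z)$. Its correctness is therefore a conjunction of rational linear equations and inequalities. Hence, for $j\ge1$, the condition $g_{\boldsymbol z}(j)=1$ is a fixed Boolean combination of rational linear inequalities, say $H$ of them.

Call $j\ge1$ a *change point* of $g_{\boldsymbol z}$ if $g_{\boldsymbol z}(j)\ne g_{\boldsymbol z}(j+1)$. Each inequality changes its truth value at most once as $j$ grows, so $g_{\boldsymbol z}$ has at most $H$ change points. The set of pairs $(j,\boldsymbol z)$ with $j$ a change point is definable in Presburger arithmetic. It is thus a finite union of sets $\boldsymbol a+\mathbb N\boldsymbol b_1+\dots+\mathbb N\boldsymbol b_l$ with nonnegative integer vectors (Ginsburg & Spanier, 1966). Since $j$ is unbounded on this set, it contains a ray $\boldsymbol a+\mathbb N\boldsymbol b$ along which $j$ strictly increases.

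For any $r$, this ray gives a change point $j>(H+1)r$ of some $g_{\boldsymbol z}$, where $j$ and all entries of $\boldsymbol z$ are $O(r)$. Starting from $j$, repeatedly move to a smaller change point at distance at most $r$, as long as there is one. After at most $H-1$ moves we reach a change point $j^*>2r$ such that $g_{\boldsymbol z}$ is constant on $[j^*-r,j^*]$.

For each $d\in\{1,\dots,r\}$, the number $t=j^*+1-d$ lies in $[r,j]$ and satisfies $g_{\boldsymbol z}(t)\ne g_{\boldsymbol z}(t+d)$. The expanded context has degree $O(r)$. Lemma D.1 with $B=j$ therefore gives a reduction of polynomial size from $\mathrm{MAJ}_r$ for every $r$. Substituting these reductions for majority gates shows that $\alpha$ is $\mathsf{TC}^0$-hard under $\mathsf{AC}^0$ Turing reductions. ∎
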